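\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The best $L^1$ formula for the flat metric on $\R$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1$-Wasserstein distance on $\R$ is the $L^1$ distance between
distribution functions. We ask how accurately the flat metric (bounded
Lipschitz distance) can be expressed by a formula of this kind, and prove that
its least distortion in $L^1$ is exactly $54/25$. The optimum is attained by
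comparing the masses of two measures in a sliding window whose length has an
explicit piecewise linear density. No embedding does better, even if it is
nonlinear and defined only on probability measures. The standard method of
dominating random trees gives at best the bound $(3+\sqrt3)/2$. We also obtain
the sharp constant $27/25$ in the estimate of the $K$-functional of $(L^1,BV)$
by the concave majorant of the modulus of continuity.
\end{abstract}

\section{Introduction}

The flat metric is a standard tool for comparing measures of different masses.
It is used in the stability theory of structured population models \cite{GLM}
and in the analysis of particle methods \cite{BCS}. On probability measures it
is the transport distance with the truncated cost $\min(|x-y|,2)$, known in
image analysis as the thresholded earth mover's distance \cite{PW}.

Jab{\l}o\'nski and Marciniak-Czochra \cite{JM} compared several such distances
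on $\R$ from the computational point of view. The Wasserstein distance and its
centralized version have closed formulas: one integrates the absolute value of
a cumulated mass. The flat distance requires an optimization, which they carry
out in time $O(n\log n)$ for $n$ atoms. (For sorted atoms, the algorithm of
\cite{KPR} applied to the dual problem gives $O(n\log\log n)$.) They also
propose a closed formula bounding the flat distance from above, and observe
that on the whole line it can be too large by an arbitrary factor.

We ask for the best possible formula of the Wasserstein kind. That is, we want
to assign to every measure a function, so that the $L^1$ distances between the
functions reproduce the flat distances with the least multiplicative error.
Such a representation is computed for each measure separately. It makes
available the tools which exist for $L^1$, such as positive definite kernels
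and linear sketches \cite{Indyk}.

The usual construction of $L^1$ embeddings for transport distances, due to
Charikar \cite{Ch} and Indyk and Thaper \cite{IT}, replaces the underlying
space by a dominating random tree. For the flat metric that space is a path
with one more vertex joined to all the others. This graph is outerplanar, so
\emph{some} finite distortion follows from the work of Gupta, Newman,
Rabinovich and Sinclair \cite{GNRS}. In the plane no finite distortion is
possible, by a theorem of Naor and Schechtman \cite{NS}. The order of growth
on planar grids was recently found by Gartland and Ostrovskii \cite{GO}; see
\cite{GORY} for higher dimensions. These results concern distortion up to
constant factors. To our knowledge, the optimal constant for the flat metric
on the line has not been considered. We show that it equals $54/25=2.16$, give
a formula attaining it, and prove that dominating trees cannot yield a bound
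below $(3+\sqrt3)/2\approx2.366$.

Several of our tools are borrowed. The relation of the flat norm to $L^1$
total variation minimization, and the reduction of the latter to level sets,
appear in \cite{MV,CE}. We use the two-sided Skorokhod reflection
\cite{KLRS} in discrete time. Bins of random width were used for kernel
approximation in \cite{RR}. Our lower bound follows the scheme of
\cite{NS,GO,GORY}: linearize the embedding, then apply a Sobolev-type
inequality to each coordinate. The new ingredients are the law of the window
length, the two discrete inequalities of Section~\ref{sec:discrete}, and the
random measures which match them.

Section~\ref{sec:metrics} introduces the metrics, states the two main theorems
and compares the constructions. Section~\ref{sec:proofs} contains the proofs,
the application to the $K$-functional, and a linear-time sampling algorithm
for the optimal formula.

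\section{$L^1$-type metrics on the spaces of Radon measures}\label{sec:metrics}

\subsection{Flat metric and its embeddings}

All measures are finite Radon measures on $\R$. For a signed measure $\sigma$
put
\[
\|\sigma\|_F=\sup\Big\{\int f\,d\sigma:\ |f|\le1,\ \Lip(f)\le1\Big\}.
\]
The flat distance is $F(\mu,\nu)=\|\mu-\nu\|_F$. Other bounds on $|f|$ and
$\Lip(f)$ reduce to these by rescaling. The norm $\|\cdot\|_F$ is additive on
measures supported in intervals at mutual distances at least $2$, because test
functions can be joined linearly across the gaps.

\begin{definition}
A map $\Psi$ from a set of measures to a space $L^1(\Omega)$ has distortion at
most $D$ if, for some $c>0$ and all $\mu,\nu$ in this set,
\[
F(\mu,\nu)\le c\,\|\Psi(\mu)-\Psi(\nu)\|_1\le D\,F(\mu,\nu).
\]
\end{definition}

\subsection{Window metric}

Throughout the paper $h=3/2$. Consider the probability densities
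\[
p_k(\ell)=\frac1h\Big(1-\Big|\frac{\ell}{h}-k\Big|\Big)_+\quad(k=1,2),
\qquad p=\frac23\,p_1+\frac13\,p_2 .
\]
The density $p$ is supported on $[0,9/2]$ and has mean $2$.

\begin{definition}
The window distance between $\mu$ and $\nu$ is
\[
H(\mu,\nu)=\frac12\int_0^{9/2}\int_\R
\big|\mu((x,x+\ell])-\nu((x,x+\ell])\big|\,dx\;p(\ell)\,d\ell .
\]
\end{definition}

Thus $H$ is the $L^1$ distance between the images of $\mu$ and $\nu$ under the
linear map $\Psi(\mu)(x,\ell)=\frac12p(\ell)\mu((x,x+\ell])$. Like $F$, it is
homogeneous in the masses and invariant under translations.

\begin{lemma}\label{lem:easy}
For every signed measure $\sigma$ and every probability measure $P$ on
$(0,\infty)$ with finite mean $\bar\ell$,
\[
\iint|\sigma((x,x+\ell])|\,dx\,dP(\ell)\le\max(2,\bar\ell)\,\|\sigma\|_F .
\]
In particular $H\le F$.
\end{lemma}

\begin{proof}
Let $s(x,\ell)$ be the sign of $\sigma((x,x+\ell])$. By Fubini's theorem the
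left-hand side equals $\int f\,d\sigma$, where
$f(y)=\int\int_{y-\ell}^{y}s(x,\ell)\,dx\,dP(\ell)$. This function satisfies
$|f|\le\bar\ell$ and $\Lip(f)\le2$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all measures $\mu,\nu$ on $\R$,
\[
H(\mu,\nu)\le F(\mu,\nu)\le\frac{54}{25}\,H(\mu,\nu).
\]
\item[(b)] No map from the finitely supported probability measures on $\R$ to
an $L^1$ space has distortion smaller than $54/25$.
\end{enumerate}
\end{theorem}

\subsection{Metrics given by random trees}

Add a point $o$ to $\R$, and put $\rho(x,y)=\min(|x-y|,2)$ and $\rho(x,o)=1$.
Functions which are $1$-Lipschitz for $\rho$ and vanish at $o$ are exactly the
test functions of the flat norm. Hence $F$ is the Wasserstein distance for
$\rho$, with the difference of masses placed at $o$.

\begin{definition}
A dominating random tree of stretch $D$ is a random map of $\Q\cup\{o\}$ into
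a complete real tree such that the induced random distance $d$ satisfies
$d\ge\rho$ and $\E\,d\le D\rho$. The tree may contain arbitrary additional
points.
\end{definition}

The Wasserstein distance on a tree is an $L^1$ distance, so averaging gives an
embedding of distortion at most $D$ \cite{Ch,IT}. Rational points suffice,
since the measures carried by them are dense. The next theorem identifies the
best bound available from this argument.

\begin{theorem}\label{thm:tree}
The least stretch of a dominating random tree is $(3+\sqrt3)/2$.
\end{theorem}

\subsection{Comparison of the metrics}

Table~\ref{tab} lists the three $L^1$-type metrics discussed in \cite{JM}
together with the two above. The infinite entries are already seen on the
pairs $\delta_x,\delta_y$, for which $F=\min(|x-y|,2)$, while the first three
metrics give $2$, $|x-y|$ and $|x-y|$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
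\hline
Metric & Unequal masses & Translation-invariant & Distortion\\ \hline
Radon (total variation) & yes & yes & $\infty$\\
Wasserstein & no & yes & $\infty$\\
Centralized Wasserstein & yes & no & $\infty$\\
Tree of least stretch & yes & yes & at most $(3+\sqrt3)/2$\\
Window & yes & yes & $54/25$ (optimal)\\ \hline
\end{tabular}
\caption{$L^1$-type metrics as approximations of the flat metric.}\label{tab}
\end{table}

\section{Sharp estimates and computation}\label{sec:proofs}

\subsection{Estimating the flat distance by the window distance}

For $G\in L^1(\R)$ and $t>0$ define
\[
\Delta_G(\ell)=\int_\R|G(x+\ell)-G(x)|\,dx,\qquad
K(t,G)=\inf_{S\in L^1\cap BV}\big(\|G-S\|_1+t\Var S\big),
\]
where $\Var$ is the total variation. Suppose that $\sigma$ is finitely
supported, has total mass zero, and $G(x)=\sigma((-\infty,x])$. For a test
function $f$ we have
$\int f\,d\sigma=-\int f'(G-S)\,dx+\int f\,dS$, and therefore
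\begin{equation}\label{eq:FK}
\|\sigma\|_F\le K(1,G).
\end{equation}

\begin{proposition}\label{prop:K}
Every $G\in L^1(\R)$ satisfies
$K(1,G)\le\frac{27}{25}\int\Delta_G(\ell)\,p(\ell)\,d\ell$.
\end{proposition}

\subsubsection{Reduction to the case of indicator functions}

\begin{lemma}\label{lem:red}
If Proposition~\ref{prop:K} holds for indicators of finite unions of bounded
intervals, then it holds in general, and Theorem~\ref{thm:main}(a) follows.
\end{lemma}

\begin{proof}
Both sides of the proposition are continuous seminorms on $L^1$, so we may
assume that $G$ is a step function with compact support. Write
\[
G=\int_0^\infty\big(\mathbf 1_{\{G>t\}}-\mathbf 1_{\{G<-t\}}\big)\,dt,
\qquad
\Delta_G=\int_0^\infty
\big(\Delta_{\mathbf 1_{\{G>t\}}}+\Delta_{\mathbf 1_{\{G<-t\}}}\big)\,dt .
\]
These integrals are finite sums, and the subadditivity of $K(1,\cdot)$ gives
the proposition.

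By \eqref{eq:FK} we obtain $F\le\frac{54}{25}H$ whenever $\sigma=\mu-\nu$ is
finitely supported and has mass zero. If its mass is not zero, subtract from
$\sigma$ a distant translate of itself. The result has mass zero, and both $F$
and $H$ are doubled. Finally, finitely supported measures are dense for
$\|\cdot\|_F$, and $H\le F$ by Lemma~\ref{lem:easy}, so the inequality extends
to all measures.
\end{proof}

\subsubsection{Two discrete inequalities}\label{sec:discrete}

Let $\kappa(t)=\max(-1,\min(1,t))$.

\begin{lemma}\label{lem:five}
Let $u_0,\dots,u_4\in[-1,1]$, $m_i=u_{i+1}-u_i$ and $c=\kappa(u_1-u_3)$. Then
\[
(m_0+m_3)(m_1+m_2)+2m_1m_2+u_2^2-\frac{u_0^2+u_4^2}{2}
\le1-\frac{(u_0-c)^2}{2}-\frac{(u_4+c)^2}{2}.
\]
\end{lemma}

\begin{proof}
Put $s=u_1+u_3$ and $d=u_1-u_3$. We have
\[
(m_0+m_3)(m_1+m_2)=d(u_0-u_4)-d^2,\qquad
2m_1m_2=2su_2-2u_2^2-\tfrac12(s^2-d^2).
\]
Hence the left-hand side of the lemma equals
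\begin{equation}\label{eq:split}
\tfrac12(2du_0-u_0^2)+\tfrac12(-2du_4-u_4^2)+(2su_2-u_2^2)-\tfrac12(s^2+d^2).
\end{equation}
Let $\varphi(t)=2t\kappa(t)-\kappa(t)^2$. For $|u|\le1$,
\[
2tu-u^2=\varphi(t)-(u-\kappa(t))^2-2(\kappa(t)-u)(t-\kappa(t))
\le\varphi(t)-(u-\kappa(t))^2 .
\]
Apply this with $(t,u)=(d,u_0)$, $(d,-u_4)$ and $(s,u_2)$. It shows that
\eqref{eq:split} is at most
\[
\psi(s)+\psi(d)-\tfrac12(u_0-c)^2-\tfrac12(u_4+c)^2,
\qquad\psi(t)=\varphi(t)-\tfrac12t^2 .
\]
The function $\psi$ is even. It equals $t^2/2$ on $[0,1]$ and $1-(2-t)^2/2$ on
$[1,2]$. So it increases on $[0,2]$ and satisfies $\psi(t)+\psi(2-t)=1$ there.
Since $|s|+|d|=2\max(|u_1|,|u_3|)\le2$, we get $\psi(s)+\psi(d)\le1$.
\end{proof}

The second inequality concerns a walk with steps $M_j$ reflected at $\pm1$.
The number $e_j$ is the part of the step removed by the reflection.

\begin{lemma}\label{lem:walk}
Let $(M_j)$ and $(u_j)$ be $N$-periodic sequences with $|M_j|\le3/2$ and
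$u_{j+1}=\kappa(u_j+M_j)$. Put $e_j=u_j+M_j-u_{j+1}$. Then, with sums taken
over one period,
\[
\sum_j\big(4M_jM_{j+1}+2M_jM_{j+2}\big)\le N+\frac{25}{3}\sum_j|e_j| .
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $Q(M)$. Let $m_j=u_{j+1}-u_j$, so that
$M_j=m_j+e_j$, and put
\[
c_j=\kappa(u_{j+1}-u_{j+3}),\qquad
\alpha_j=\tfrac12(u_j-c_j)^2,\qquad
\beta_j=\tfrac12(u_{j+4}+c_j)^2 .
\]
Sum Lemma~\ref{lem:five} over all quintuples $u_j,\dots,u_{j+4}$. The squares
on its left-hand side cancel, and we obtain
$Q(m)\le N-\sum_j(\alpha_j+\beta_j)$. The identity
$M_iM_j=m_im_j+e_im_j+M_ie_j$, used for $i<j$, gives
\[
Q(M)=Q(m)+\sum_je_j\big(4M_{j-1}+2M_{j-2}+4m_{j+1}+2m_{j+2}\big).
\]
It is therefore enough to prove, for each $j$, that
\begin{equation}\label{eq:tj}
t_j:=e_j\big(4M_{j-1}+2M_{j-2}+4m_{j+1}+2m_{j+2}\big)-\tfrac{25}{3}|e_j|
\le\alpha_j+\beta_{j-1}.
\end{equation}

We may assume that $t_j>0$. After changing all signs if necessary, we may also
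assume that $e_j>0$, and then $u_{j+1}=1$. Write $u_{j+2}=1-a$ and
$u_{j+3}=1-b$, where $a,b\ge0$. Then
\[
t_j=e_j\big(4M_{j-1}+2M_{j-2}-\tfrac{25}{3}-2a-2b\big).
\]
The bracket is positive and $M_{j-1},M_{j-2}\le3/2$. Consequently
\[
a+b<\tfrac13,\qquad M_{j-1}+M_{j-2}>\tfrac83,\qquad M_{j-1}>0 .
\]
Since $u_{j-1}\ge\min(1,M_{j-2}-1)$, it follows that $u_{j-1}+M_{j-1}\ge1$.
Thus $u_j=1$, $e_j=M_j\le3/2$, and
\[
t_j\le\tfrac32\big(\tfrac23-2a-2b\big)=1-3a-3b .
\]
On the other hand $c_j=b$ and $c_{j-1}=a$, so
\[
\alpha_j+\beta_{j-1}=\tfrac12(1-b)^2+\tfrac12(1-b+a)^2\ge(1-b)^2\ge1-2b .
\]
This proves \eqref{eq:tj}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:K} and
Theorem~\ref{thm:main}(a)}

By Lemma~\ref{lem:red} we may take $G$ to be the indicator of a finite union
of bounded intervals. Put $g=2G-1$. For $\theta\in[0,h)$ and
$j\in\mathbb Z$ let
\[
C_j=[\theta+jh,\theta+(j+1)h),\qquad M_j=\int_{C_j}g\,dx .
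\]
Start with $u_j=-1$ far to the left of the support of $G$, and define $u_j$,
$m_j$, $e_j$ as in Lemma~\ref{lem:walk} and its proof. For large $|j|$ we have
$u_j=-1$ and $M_j=e_j=-3/2$. In particular, each sum over $\mathbb Z$ below
has finitely many nonzero terms.

We first construct a competitor for $K(1,G)$. Let $s_j$ be the sign of the
first nonzero $e_i$ with $i\ge j$, and let $S$ be the indicator of the union
of the cells $C_j$ with $s_j=1$. If $s_j\ne s_{j+1}$, then $e_j\ne0$ and
$u_{j+1}=s_j$. Summation by parts gives
\[
\sum_js_jm_j=\sum_j(s_j-s_{j+1})u_{j+1}=2\Var S .
\]
Moreover $s_je_j=|e_j|$ and $\|G-S\|_1=\frac12\sum_j(h-s_jM_j)$. Therefore
\begin{equation}\label{eq:comp}
K(1,G)\le\|G-S\|_1+\Var S=\frac12\sum_j\Big(\frac32-|e_j|\Big).
\end{equation}
A sufficiently long block of our sequences extends periodically, so
Lemma~\ref{lem:walk} applies. Since
$\frac{27}{2}-1=\frac{25}{3}\cdot\frac32$, it yields together with
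\eqref{eq:comp}
\begin{equation}\label{eq:grid}
\sum_j\Big(\frac{27}{2}-4M_jM_{j+1}-2M_jM_{j+2}\Big)
\ge\frac{25}{3}\sum_j\Big(\frac32-|e_j|\Big)\ge\frac{50}{3}\,K(1,G).
\end{equation}

Now let $\theta$ be uniform on $[0,h)$. The probability that the cell of
$x+\ell$ lies $k$ places to the right of the cell of $x$ is $h\,p_k(\ell)$.
Also $|G(x)-G(y)|=\frac12(1-g(x)g(y))$. Hence, for $k=1,2$,
\[
h\int\Delta_G\,p_k\,d\ell
=\E\sum_j\int_{C_j}\int_{C_{j+k}}|G(x)-G(y)|\,dy\,dx
=\frac12\,\E\sum_j\Big(\frac94-M_jM_{j+k}\Big).
\]
Combining the two identities and using \eqref{eq:grid}, we conclude that
\[
\int\Delta_G\,p\,d\ell
=\frac1{18}\,\E\sum_j\Big(\frac{27}{2}-4M_jM_{j+1}-2M_jM_{j+2}\Big)
\ge\frac{25}{27}\,K(1,G).
\]
This completes the proof.\qed

\subsection{Optimality of the constant}

\subsubsection{Reduction to the case of linear maps}

We use the following result of Naor and Schechtman \cite[Lemma~3.1]{NS}, in
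the form given for all finite metric spaces in
\cite[(1.3) and Section~5]{GO}.

\begin{lemma}\label{lem:lin}
Let $X$ be a finite metric space. Suppose that the probability measures on
$X$, with the $1$-Wasserstein distance, embed in an $L^1$ space with
distortion at most $D$. Then for every $D'>D$ there are finitely many
functions $\phi_i:X\to\R$ such that every signed measure $\tau$ on $X$ of
total mass zero satisfies
\[
\|\tau\|\le\sum_i\Big|\int\phi_i\,d\tau\Big|\le D'\|\tau\|,
\qquad\text{where }\ \|\tau\|=\sup_{\Lip(f)\le1}\int f\,d\tau .
\]
\end{lemma}

We shall apply it to a finite set $X\subset\R$ with the metric $\rho$. In this
case $\|\tau\|=\|\tau\|_F$. Indeed, a $1$-Lipschitz function on $(X,\rho)$ has
oscillation at most $2$, so after adding a constant it extends to a test
function of the flat norm.

\subsubsection{The extremal measures}

The distribution functions of our measures oscillate rapidly between $-1$ and
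$1$. A periodic bias makes the values at nearby points positively correlated,
which reduces the masses of windows. The bias has a primitive bounded by $1$,
so the flat norm is asymptotically unaffected.

Let $v$ be the $12$-periodic function equal to $\frac23,0,-\frac23,0$ on
$[0,3)$, $[3,6)$, $[6,9)$, $[9,12)$ respectively. Fix a positive integer $L$
and put $\varepsilon=L^{-2}$, $n=L^3$. Choose $\theta$ uniformly from
$\{0,\varepsilon,\dots,12-\varepsilon\}$. Given $\theta$, let $G_1,\dots,G_n$
be independent signs with
\[
\E[G_i\mid\theta]=v(\theta+(i-1)\varepsilon).
\]
Set $G_0=G_{n+1}=0$ and
\[
\sigma=\sum_{i=0}^n(G_{i+1}-G_i)\,\delta_{i\varepsilon}.
\]
The distribution function $G$ of $\sigma$ equals $G_i$ on
$[(i-1)\varepsilon,i\varepsilon)$ and vanishes outside $[0,L)$. Since
$v(\cdot+6)=-v$, the measures $\sigma$ and $-\sigma$ have the same law.

\begin{lemma}\label{lem:random}
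We have $\E\|\sigma\|_F\ge L-2\sqrt L$ and
\begin{equation}\label{eq:pair}
\E|G_i-G_j|\le\frac79+\frac2{27}\,|i-j|\,\varepsilon\qquad(1\le i,j\le n).
\end{equation}
\end{lemma}

\begin{proof}
The function $V(x)=-1+\int_0^xv$ takes values in $[-1,1]$. The function
$f(x)=V(\theta)+\int_0^xG$ is $1$-Lipschitz and is constant on each side of
$[0,L]$. On $[0,L]$ the difference $f(x)-V(\theta+x)$ interpolates linearly
the martingale $\varepsilon\sum_{i\le k}(G_i-\E[G_i\mid\theta])$. By Doob's
inequality, the maximum $Z$ of its absolute value satisfies
$\E Z\le2\varepsilon\sqrt n=2/\sqrt L$. Now $-f/(1+Z)$ is a test function and
$-\int f\,d\sigma=\int G^2=L$. Thus $\|\sigma\|_F\ge L/(1+Z)\ge L(1-Z)$, which
gives the first claim.

For $i\ne j$ we have $\E|G_i-G_j|=1-\E G_iG_j=1-R(|i-j|\varepsilon)$, where
\[
R(\ell)=\frac1{12}\int_0^{12}v(x)v(x+\ell)\,dx .
\]
The function $R$ is $12$-periodic and is linear between consecutive multiples
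of $3$. Its values at $0,3,6,9$ are $\frac29,0,-\frac29,0$. Hence
$R(\ell)\ge\frac29-\frac2{27}\ell$ for all $\ell\ge0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(b)}

Let $X$ be the union of $q$ translates of $\{0,\varepsilon,\dots,L\}$ at
mutual distances at least $2$. Place an independent copy of $\sigma$ on each
of them, and call the sum $\tau$. Then $\tau(X)=0$ and
$\E\|\tau\|_F\ge q(L-2\sqrt L)$.

Write $x\sim y$ for the $qn$ unordered pairs in $X$ at distance $\varepsilon$.
For $A\subset X$, let $|\partial A|$ be the number of these pairs with exactly
one point in $A$. Give each $x\in X$ the weight $w_x=2\varepsilon/27$,
increased by $1$ if $x$ is an endpoint of its translate. The total weight is
\[
W=q\Big(\frac{2(L+\varepsilon)}{27}+2\Big).
\]

Split $A$ into maximal runs of consecutive points, and note that
$\sigma(\{i\varepsilon,\dots,j\varepsilon\})=G_{j+1}-G_i$. If a run contains
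an endpoint, its mass has absolute value at most $1$. Every other run accounts
for two boundary pairs, and \eqref{eq:pair} applies to it. Therefore
\[
\E|\tau(A)|\le\tfrac7{18}|\partial A|+w(A).
\]
The same holds with $w(A^c)$ in place of $w(A)$, because
$\tau(A^c)=-\tau(A)$. Furthermore, $\tau(A)$ is a sum of $q$ independent
centered variables bounded by $n$, so $\E|\tau(A)|\le n\sqrt q$. Altogether,
\[
\E|\tau(A)|\le\tfrac7{18}|\partial A|+t,\qquad
t=\min\big(w(A),w(A^c),n\sqrt q\big).
\]
The number $\eta=n\sqrt q/W$ tends to $0$ as $q\to\infty$; assume that
$\eta<1$. Since $z(1-z/W)$ increases on $[0,W/2]$, we have
$w(A)w(A^c)/W\ge t(1-t/W)\ge(1-\eta)t$. We have thus proved, for
$\phi=\mathbf 1_A$, the inequality
\begin{equation}\label{eq:sob}
\E\Big|\int\phi\,d\tau\Big|
\le\frac7{18}\sum_{x\sim y}|\phi(x)-\phi(y)|
+\frac1{2(1-\eta)W}\sum_{x,y\in X}w_xw_y|\phi(x)-\phi(y)| .
\end{equation}
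It extends to every $\phi:X\to\R$ by integration over the level sets
$\{\phi>z\}$, $z\in\R$.

Suppose that an embedding of distortion at most $D$ exists, and let $D'>D$.
The functions from Lemma~\ref{lem:lin} satisfy
$\sum_i|\phi_i(x)-\phi_i(y)|\le D'\min(|x-y|,2)$. Summing \eqref{eq:sob} over
them gives
\[
q(L-2\sqrt L)\le\E\|\tau\|_F\le D'\Big(\frac7{18}\,qL+\frac{W}{1-\eta}\Big).
\]
Divide by $qL$, let $q\to\infty$, and then let $L\to\infty$. The result is
$1\le D'(\frac7{18}+\frac2{27})=\frac{25}{54}D'$. Hence $D\ge54/25$.\qed

\subsection{The least stretch of a random tree}

In this section we prove Theorem~\ref{thm:tree}. Put $r=1+\sqrt3$ and
$D_*=(3+\sqrt3)/2$, so that
\[
D_*=1+\frac r2=2+\frac1r=\frac{1+r+r^2}{1+r^2/2}.
\]

\subsubsection{The construction}

Cut $\R$ into intervals of length $2r$ with a uniformly random offset, and
join the midpoint of each interval to $o$ by an edge of length $1$. Clearly
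$d\ge\rho$ and $\E\,d(x,o)=1+r/2=D_*$. The triangle inequality through $o$
then settles all pairs with $|x-y|\ge2$. Two points at distance $t<2$ are
separated with probability $t/(2r)$, in which case $d(x,y)\le2+2r$. Hence
$\E\,d(x,y)\le t+t(1+1/r)=D_*t$.

\subsubsection{The lower bound}

Consider a dominating random tree of stretch $D$, and fix a positive integer
$L$. Write $\lambda$ for length in the tree. Let $T_N$ be the subtree spanned
by $o$ and the points $iL/N!$, $0\le i\le N!$, and let $T$ be the closure of
$\bigcup_NT_N$. The closed walk from $o$ through these points in their natural
order covers $T_N$ at least twice. So $2\E\lambda(T_N)\le D(L+2)$. It follows
that $T$ is almost surely a compact tree of finite length
$\lambda(T)=\lim\lambda(T_N)$, and
\begin{equation}\label{eq:length}
\E\lambda(T)\le D(L+2)/2 .
\end{equation}

Fix such a tree, and let $Y$ be the closure in $T$ of $\Q\cap[0,L]$. Since
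$d\ge\rho$, the identity extends to a continuous surjection $\pi:Y\to[0,L]$
with
\[
\min(|\pi(y)-\pi(y')|,2)\le d(y,y'),\qquad d(y,o)\ge1\qquad(y,y'\in Y).
\]
In particular $\pi$ is locally $1$-Lipschitz, so $\lambda(Y)\ge L$. Call a
component of $T\setminus Y$ \emph{large} if it contains $o$ or has length at
least $2$. Let $\Gamma\subset[0,L]$ be the union of the sets
$\pi(\partial C)$ over all large components $C$. It is nonempty.

\begin{lemma}\label{lem:gamma}
Every $y\in Y$ satisfies $d(y,o)\ge1+\dist(\pi(y),\Gamma)$. The set
$\Gamma+(-1,1)$ has Lebesgue measure at most $2(\lambda(T)-L)$.
\end{lemma}

\begin{proof}
Follow the arc from $y$ towards $o$ up to the first point $y'$ in the closure
of a large component. Then $y'\in Y$ and $\pi(y')\in\Gamma$. All gaps of $Y$
on the arc $[y,y']$ are shorter than $2$, so finitely many points of $Y$
divide this arc into pieces shorter than $2$. Hence
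$|\pi(y)-\pi(y')|\le d(y,y')\le d(y,o)-1$.

For the second claim it suffices to show that $\pi(B)+(-1,1)$ has measure at
most $2\lambda(C)$ whenever $C$ is large and $B\subset\partial C$ is finite.
Walking around the spanned subtree gives a closed tour of $B$, or of
$B\cup\{o\}$ if $o\in C$, of length at most $2\lambda(C)$. Add the intervals
$\pi(y)+(-1,1)$ in the order of the tour. The first one contributes $2$. A
later step from $y$ to $y'$ contributes at most
$\min(|\pi(y)-\pi(y')|,2)\le d(y,y')$.

If $o\in C$, start right after $o$; the two unused steps at $o$ pay for the
first interval. If $o\notin C$ and some step has length at least $2$, start
right after that step. In the remaining case all steps are shorter than $2$,
so the image of the tour is a closed walk in $\R$ of length at most
$2\lambda(C)$. Then $\pi(B)$ has diameter at most $\lambda(C)$, and the
measure is at most $\lambda(C)+2\le2\lambda(C)$.
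\end{proof}

Suppose that $\Gamma+(-1,1)$ has $k$ components and measure $2k+s$. Then
$\Gamma$ is covered by $k$ closed intervals of total length $s$. Since
$r\ge2$, Lemma~\ref{lem:gamma} gives
\[
\int_\R\big(r-\dist(x,\Gamma)\big)_+dx\le kr^2+rs
\le r^2\Big(k+\frac s2\Big)\le r^2(\lambda(T)-L).
\]
Using the first part of the lemma, we deduce that
\[
\liminf_{N\to\infty}\frac{L}{N!}\sum_{i=1}^{N!}\big(d(iL/N!,o)-1\big)
\ge\int_0^L\dist(x,\Gamma)\,dx\ge rL-r^2(\lambda(T)-L).
\]
By Fatou's lemma the left-hand side has expectation at most $(D-1)L$. Insert
\eqref{eq:length}, divide by $L$ and let $L\to\infty$. We obtain
$D-1\ge r-r^2(D/2-1)$, that is, $D\ge D_*$.\qed

\subsection{A sharp estimate for the $K$-functional}

Let $\bar\omega(G,\cdot)$ be the least concave majorant on $[0,\infty)$ of the
modulus of continuity $t\mapsto\sup_{0\le\ell\le t}\Delta_G(\ell)$. The
equivalence of $K$-functionals and moduli of continuity is classical
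\cite[Chapter~6]{DL}. For the uniform norm and the Lipschitz seminorm, the
$K$-functional at $t$ is exactly one half of the corresponding majorant at
$2t$ \cite{Peetre}. In $L^1$ the bound
$\Delta_G(\ell)\le2\|G-S\|_1+\ell\Var S$ still gives
$K(t,G)\ge\frac12\bar\omega(G,2t)$. We can now find the best constant in the
opposite direction.

\begin{theorem}
For all $G\in L^1(\R)$ and $t>0$,
\[
K(t,G)\le\frac{27}{25}\,\bar\omega(G,2t).
\]
The constant cannot be decreased, for any $t$.
\end{theorem}

\begin{proof}
By dilation we may take $t=1$. Since $p$ has mean $2$, the estimate follows
from Proposition~\ref{prop:K} and Jensen's inequality.

Let $G^{(k)}$ be the finitely many realizations of the random function in
Lemma~\ref{lem:random}, and let $P_k$ be their probabilities. Put
$\widetilde G=\sum_kP_kG^{(k)}(\cdot-k(L+2))$. By \eqref{eq:FK} and the
additivity of the flat norm,
$K(1,\widetilde G)\ge\E\|\sigma\|_F\ge L-2\sqrt L$. On the other hand,
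\[
\Delta_{\widetilde G}(\ell)\le\sum_kP_k\Delta_{G^{(k)}}(\ell)
\le L\Big(\frac79+\frac{2\ell}{27}\Big)+2\ell .
\]
For multiples of $\varepsilon$ the last step follows from \eqref{eq:pair}; the
term $2\ell$ covers those $x$ for which exactly one of $x,x+\ell$ lies in
$[0,L)$. It extends to all $\ell\ge0$, since each $\Delta_{G^{(k)}}$ is linear
between consecutive multiples of $\varepsilon$. The right-hand side is affine
and increasing in $\ell$, so
$\bar\omega(\widetilde G,2)\le\frac{25}{27}L+4$. Let $L\to\infty$.
\end{proof}

\subsection{Computing the window distance}

\subsubsection{The algorithm}

Let $\sigma=\mu-\nu=\sum_{i=1}^na_i\delta_{x_i}$ with $x_1\le\dots\le x_n$.
For fixed $\ell$, the step function $y\mapsto\sigma((y-\ell,y])$ jumps by
$a_i$ at $x_i$ and by $-a_i$ at $x_i+\ell$. Its $L^1$ norm is found by merging
these two sorted lists. If $\ell$ is drawn from $p$, one half of this norm has
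expectation $H(\mu,\nu)$.

\subsubsection{Pseudocode}

\begin{verbatim}
Window-Sample(x[1..n], a[1..n])
    k <- 1 with probability 2/3, otherwise 2
    U, V <- independent uniform numbers in [0,1]
    len <- 1.5 * (k + U - V)
    (i, j, y, mass, total) <- (1, 1, x[1], 0, 0)
    while j <= n do
        if i <= n and x[i] <= x[j] + len
            then (next, jump, i) <- (x[i], a[i], i + 1)
            else (next, jump, j) <- (x[j] + len, -a[j], j + 1)
        total <- total + |mass| * (next - y)
        (y, mass) <- (next, mass + jump)
    return total / 2
\end{verbatim}

\subsubsection{Complexity of the algorithm}

The loop is executed $2n$ times and stores $O(1)$ numbers besides the input.
By Lemma~\ref{lem:easy} and Theorem~\ref{thm:main}(a), the output lies between
$0$ and $\frac94F(\mu,\nu)\le5H(\mu,\nu)$. Hoeffding's inequality shows that
the mean of $O(\gamma^{-2}\log(1/\delta))$ runs approximates $H(\mu,\nu)$ with
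relative error at most $\gamma$, with probability at least $1-\delta$. The
window lengths do not depend on the measures. Hence, for any family of $N$
measures, $O(\gamma^{-2}\log N)$ common window lengths give with high
probability a linear embedding of distortion at most
$\frac{54}{25}(1+\gamma)$.

\end{document}
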